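\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}
\def\F{\mathcal F}
\def\G{\mathcal G}
\def\D{\mathcal D}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}
\def\Im{\operatorname{Im}}
\def\Re{\operatorname{Re}}
\newcommand{\av}[1]{\langle #1\rangle}
\title{Martingale estimating functions and root-$n$ estimation in
Barndorff-Nielsen and Shephard models with an unknown superposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Barndorff-Nielsen and Shephard model for returns and trading
volume, observed at a fixed frequency, when volume is a general superposition
of positive Ornstein-Uhlenbeck processes. Hubalek and Posedel asked how
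martingale estimating functions could be extended to this non-Markovian case.
We construct exact ones. They lead to an explicit estimator of the drift, the
risk premium, the volume-variance coefficient and the leverage that is
$\sqrt n$-consistent and asymptotically normal, although the number of
components, their rates and their L\'evy measures are all unknown and not
parametrized. The memory may be arbitrarily long, and volume may carry
measurement errors of unknown law. The asymptotic covariance matrix for the
last three parameters involves two lags only. We also show that no finite set
of moments identifies the parameters, and that the minimax rate for the
superposition itself is logarithmic.
\end{abstract}

\subsubsection*{KEYWORDS:}
Martingale estimating functions, superposition of Ornstein-Uhlenbeck
processes, semiparametric estimation, long memory, trading intensity

\section{Introduction}

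In the stochastic volatility models of Barndorff-Nielsen and Shephard
\cite{BNS}, BNS models for short, the variance is a positive
Ornstein-Uhlenbeck (OU) process or a superposition of such processes; see also
\cite{BN}. Following Lindberg \cite{Lin}, Hubalek and Posedel \cite{HP} took
the variance to be a multiple of the observed trading volume. For a single OU
process they obtained an explicit, asymptotically normal estimator from
martingale estimating functions. The autocorrelations of their volume data
called for a superposition, and they left open how to carry their approach
over to that case. The difficulty is that only the sum of the components is
observed. The sum is not Markovian, and its conditional moments depend on the
hidden components.

Existing methods avoid martingales. S\o rensen \cite{So} replaces conditional
expectations by linear predictors, and Griffin and Steel \cite{GS} use Markov
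chain Monte Carlo. Stelzer, Tosstorff and Wittlinger \cite{STW} prove
consistency of moment estimators when the distribution of the rates belongs to
a parametric family. Curato and Stelzer \cite{CS} prove asymptotic normality
in that setting under short memory. Under long memory even the sample mean may
have a slower rate and a stable limit \cite{GLT}. Nonparametric estimators of
the L\'evy measure are available for a single OU process \cite{JMV,IMRS} and
for moving averages with a known kernel \cite{BPW}. We know of no limit theory
for the price parameters that leaves the superposition unspecified.

This paper makes three contributions. First, we construct bounded, exact
martingale estimating functions for every superposition
(Theorem~\ref{mef}). They rest on one observation: whatever the hidden state
is, it can only make volume fall. Secondly, and this is the main result, we
give an explicit estimator of all four price parameters that is asymptotically
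normal at rate $\sqrt n$ with the whole superposition as an unknown
infinite-dimensional parameter (Theorem~\ref{main}). There is no condition on
the decay of the autocorrelations. The theorem also covers smooth functionals
of the superposition, and it gives a test of whether variance is the same
multiple of volume at all time scales, a question related to the empirical
work in \cite{BJ}. Thirdly, we show that this cannot be done with finitely
many moments (Proposition~\ref{nomom}), and we find the minimax rate for the
superposition itself (Theorem~\ref{minimax}). That rate is logarithmic, far
slower than the $n^{-1/4}$ usually required of a nuisance estimator.

Several tools are borrowed. Inverting a logarithmic derivative of the
empirical characteristic function is the spectral method for L\'evy processes;
see \cite{NR,NiR,IMRS,BPW}. Conditional moment restrictions over several
periods are studied in \cite{Ha}. Limit theorems that do not depend on the
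memory were found for trawl processes, at high frequency, in \cite{SV}. Our
lower bound uses moment matching by Gauss quadrature, as in \cite{WY}.

Section~\ref{model} describes the model and the observations.
Section~\ref{est} gives the estimating equations, their solution and its
asymptotics. Section~\ref{limits} contains the two results on the limits of
estimation. The appendix proves the facts we need about test functions.

\section{The model}\label{model}

\subsection{The continuous time model}

\subsubsection{The general setting}

Let $Q\ne0$ be a measure on $(0,\infty)^2$, and let $N$ be a Poisson random
measure on $\R\times(0,\infty)^2$ with intensity $ds\,Q(d\lambda,dx)$. We call
its points $(s,\lambda,x)$ \emph{shots}. For a bounded measurable function $a$
put
\[
\tau^a(t)=\sum_{s\le t}a(\lambda)\,x\,e^{-\lambda(t-s)},
\]
where the sum runs over shots. The trading volume is $\tau=\tau^1$. The
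logarithmic price satisfies
\begin{equation}\label{price}
dX(t)=\big(\mu+\tau^\beta(t)\big)dt+\sqrt{\tau^{\sigma^2}(t)}\,dW(t)+dZ^\rho(t).
\end{equation}
Here $W$ is a Brownian motion independent of $N$, and $Z^\rho$ is the
compensated sum of the jumps $\rho(\lambda)x$. The \emph{loadings} $\beta$,
$\sigma>0$ and $\rho$ are bounded measurable functions of $\lambda$.

The main case is that of constant loadings, where the variance is
$\sigma^2\tau$. If in addition $Q$ charges only one value of $\lambda$, we
recover the model of \cite{HP}, with the compensator of the jumps absorbed in
the drift.

\subsubsection{The $\Gamma$ and IG superpositions}

Let $\pi$ be any probability measure on $(0,\infty)$ with finite mean. The
choice
\[
Q(d\lambda,dx)=\lambda\pi(d\lambda)\,\nu\alpha e^{-\alpha x}dx
\]
gives $\tau(t)\sim\Gamma(\nu,\alpha)$, with autocorrelation function
$\int e^{-\lambda t}\pi(d\lambda)$. This can tend to zero arbitrarily slowly.
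Inverse Gaussian marginals arise when the exponential density is replaced by
the L\'evy density of the IG-OU model, which is of order $x^{-3/2}$ at zero
and decays exponentially. Condition \eqref{Qcond} below holds in both cases.
In general we do not assume that $Q$ is a product measure.

\subsection{Discrete observations}

We take the width of the grid as the unit of time and call it a day. We
observe
\[
X_k=X(k)-X(k-1),\qquad \tau_k=\tau(k)+\eta_k,\qquad -1\le k\le n+2.
\]
The errors $\eta_k$ are iid, centred and independent of $(N,W)$. Their law is
unknown, and $\eta_k=0$ is allowed. Throughout, $c$ and $C$ denote positive
constants that may change from line to line.

\begin{assumption}\label{A}
For some $b\in(0,1)$, which need not be known,
\begin{equation}\label{Qcond}
\int(1+\lambda^{-1})(x^b+x^4)\,Q(d\lambda,dx)<\infty,
\end{equation}
and moreover $E\eta_0^4<\infty$ and
$|Ee^{iz\eta_0}|\ge c\exp(-C|z|^b)$ for $z\in\R$.
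\end{assumption}

This assumption is in force from now on. For a shot let
\[
y_k=\int_{k-1}^k xe^{-\lambda(t-s)}1_{\{t\ge s\}}dt,
\]
and let $Y_k=\sum y_k$ be the integrated volume. Give each shot independent
standard normal marks $(w_k)_{k\in\mathbb Z}$ and put
\[
r_k=\beta y_k+\rho x1_{\{k-1<s\le k\}}+\sigma\sqrt{y_k}\,w_k .
\]
Given $N$, the returns are independent and normal. Comparing means and
variances, we may assume that $X_k=\mu-\int\rho x\,dQ+\sum r_k$.

Let $N_k$ consist of the marked shots with $k-1<s\le k$. The pairs
$(N_k,\eta_k)$, shifted in time, are iid. We use two families of
$\sigma$-fields:
\begin{itemize}
\item $\F_k$ is generated by the shots with $s\le k$, their marks $w_j$ with
$j\le k$, and the errors $\eta_j$ with $j\le k-1$;
\item $\G_k$ is generated by the $N_j$ with $j\ne k$ and the $\eta_j$ with
$|j-k|>1$.
\end{itemize}
Thus $\F_{k-1}\subset\G_k$. For a shot in $N_k$ write
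\[
t=k-s,\qquad u=xe^{-\lambda t},\qquad \gamma=e^{-\lambda},\qquad
\epsilon=(1-\gamma)/\lambda,
\]
so that
\begin{equation}\label{ys}
y_k=(x-u)/\lambda,\qquad y_{k+1}=\epsilon u,\qquad y_{k+2}=\gamma\epsilon u.
\end{equation}
For a function $f$ of such a shot, $\av f$ denotes its average over the marks,
integrated against $dt\,Q(d\lambda,dx)$ with $0\le t<1$. Define the measure
$M$ by $\int\ell\,dM=\av{\ell(\lambda,u)}$.

\begin{proposition}
The sequence $(X_k,\tau_k)$ is stationary and ergodic, and has finite fourth
moments. The measure $M$ determines $Q$.
\end{proposition}

\begin{proof}
The sequence is a function of shifts of an iid sequence. The $p$th cumulants
of $\tau(t)$ and of the sum of the jumps in a day are
$\int x^p(p\lambda)^{-1}dQ$ and $\int x^pdQ$. They are finite for $p\le4$,
which gives the moments. For smooth, compactly supported $q$ put
$a(\lambda,u)=\lambda u\,\partial_uq(\lambda,u)$. Then
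\[
\sum_{j\ge0}\int a(\lambda,\gamma^ju)\,dM
=\int\!\!\int_0^\infty a(\lambda,xe^{-\lambda t})\,dt\,dQ=\int q\,dQ.\qedhere
\]
\end{proof}

\section{The estimation procedure}\label{est}

\subsection{Exact martingale estimating functions}

Put $D_k=\tau_k-\tau_{k-1}$. Without measurement errors $D_k=U_k-A_k$, where
$U_k$ is the sum of $u$ over $N_k$, and $A_k\ge0$ is the unobserved,
$\F_{k-1}$-measurable decay of the earlier shots. Let
\[
K(z,\omega)=\av{e^{izu+i\omega r_k}-1}.
\]

\begin{theorem}\label{mef}
Suppose that $\eta_k=0$.

(i) Let $\omega\in\R$. Let $h$ be analytic for $\Im z<0$, and continuous with
$|h(z)|\le C(1+|z|)^{-2}$ for $\Im z\le0$. Put
\begin{equation}\label{g}
g(d,r)=\int_\R\exp\{izd+i\omega r-2i\Im K(z,\omega)\}\,h(z)\,dz.
\end{equation}
Then $\sum_{k=1}^ng(D_k,X_k)$ is an $(\F_n)$-martingale with increments
bounded by $\|h\|_1$.

(ii) A function $g\in L^2(\R)$ satisfies $Eg(U_1-a)=0$ for almost every
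$a\ge0$ if and only if it has the form \eqref{g}, in the $L^2$ sense, with
$\omega=0$ and $h$ in the Hardy space $H^2$ of the lower half-plane.
\end{theorem}

\begin{proof}
(i) Let $X^\circ$ be the part of $X_k$ that does not come from $N_k$. Since
$K(z,\omega)-2i\Im K(z,\omega)=K(-z,-\omega)$, the exponential formula for
Poisson measures gives
\[
E[g(D_k,X_k)\mid\G_k]
=e^{i\omega X^\circ}\int_\R e^{-izA_k}e^{K(-z,-\omega)}h(z)\,dz .
\]
As $A_k\ge0$ and $u>0$, both exponentials in the integral extend analytically
to $\Im z<0$ with modulus at most one. The integral vanishes by Cauchy's
theorem.

(ii) By Plancherel's theorem every $g\in L^2$ has the form \eqref{g} with
$\omega=0$ and a unique $h\in L^2$. Then $a\mapsto Eg(U_1-a)$ is the Fourier
transform of $e^{K(-z,0)}h(z)$. By the Paley-Wiener theorem it vanishes for
$a>0$ exactly when this product lies in $H^2$. By Tonelli's theorem,
$\Re K(-z,0)=-\av{1-\Re e^{-izu}}$ is the Poisson integral of its boundary
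values, so $e^{K(-z,0)}$ is a bounded outer function. The quotient of an $H^2$
function by an outer function is in $H^2$ if its boundary values are in $L^2$
\cite[Chapter~II]{Ga}. Hence the product lies in $H^2$ exactly when $h$ does.
\end{proof}

\begin{remark}
One can take $h(z)=e^{-iaz}(z-i)^{-2}$ with $a\ge0$. Since the increments are
bounded, Azuma's inequality gives confidence sets that are valid for every
$n$. No nonzero polynomial $g$ has the property in (ii), because
$Eg(U_1-a)$ is then a polynomial in $a$ of the same degree.
\end{remark}

\subsection{The estimating equations and their explicit solution}

We now apply the same idea to a slightly longer window, in a form that can be
solved without specifying $Q$. Measurement errors are allowed again. Put
$V_k=(D_k,-D_{k+1})$. A shot in $N_k$ contributes
\[
v=(u,(1-\gamma)u)
\]
to $V_k$. The map $(\lambda,u)\mapsto v$ is an analytic diffeomorphism onto
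the cone $\mathcal C=\{0<v_2<v_1\}$. We identify functions of $(\lambda,u)$
with functions of $v$ that vanish outside $\mathcal C$.

Let $L_m=(m+1)\log^2(m+e)$. Let $\D$ be the space of real smooth functions
$\ell$ with compact support in $\mathcal C$ such that, for some $C$,
$|\partial^\alpha\ell|\le C(CL_{|\alpha|})^{|\alpha|}$ for all $\alpha$. Write
\[
\check\ell(\xi)=(2\pi)^{-2}\int\ell(v)e^{-i\xi\cdot v}dv,\qquad
\mathbb H=\{\xi:\Im\xi_1\le0,\ \xi_2\in\R\},
\]
\[
\mathsf A\ell(\lambda,u)=\int_0^1\ell(\lambda,ue^{-\lambda t})\,dt,\qquad
\mathsf B\ell(\lambda,u)=\int_0^1e^{\lambda t}\ell(\lambda,ue^{-\lambda t})\,dt .
\]
Call a continuous function of $\xi$ \emph{tame} if it is bounded by
$C\exp(C|\xi|^b)$. The following lemma is proved in the appendix.

\begin{lemma}\label{test}
The space $\D$ contains nonnegative bump functions in every disc inside
$\mathcal C$. It is stable under $\mathsf A$, $\mathsf B$ and multiplication
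by real analytic functions on $\mathcal C$. For $\ell\in\D$,
\begin{equation}\label{decay}
|\check\ell(\xi)|\le C\exp\{-c|\xi|/\log^2(e+|\xi|)\},\qquad\xi\in\mathbb H.
\end{equation}
Moreover $\int_{\R^2}\check\ell\,F\,d\xi=0$ in each of these cases:

(a) $F$ is tame on $\mathbb H$ and analytic in $\xi_1$ for $\Im\xi_1<0$;

(b) $F$ is tame on $\R^2$ and depends only on $\xi_1$, or only on
$\xi_1+\xi_2$.
\end{lemma}

We use the observable variables
\[
H_{0,k}=D_k,\quad H_{1,k}=X_k-X_{k-1},\quad H_{2,k}=X_{k+1}-X_{k-1},\quad
H_{3,k}=X_{k+2}-X_{k-2}
\]
and $O_k=(X_{k-1}-X_{k-2})^2$. The index $k$ is dropped when it is fixed. A
shot in $N_k$ contributes $h_0=u$, $h_1=r_k$, $h_2=r_{k+1}$, $h_3=r_{k+2}$ to
$H_0,\dots,H_3$, and nothing to $O$. Put also $h_4=h_2^2$ and $h_5=h_2h_3$.

Let $\varphi(\xi)=Ee^{i\xi\cdot V}$. Define tilted means and covariances by
\[
E_\xi[F]=E[Fe^{i\xi\cdot V}]/\varphi(\xi),\qquad
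\Cov_\xi(F,F')=E_\xi[FF']-E_\xi[F]E_\xi[F'],
\]
and put
\begin{equation}\label{kappa}
\kappa_j=E_\xi[H_j]\quad(j\le3),\qquad
\kappa_4=\Cov_\xi(H_2,H_2)-E_\xi[O],\qquad \kappa_5=\Cov_\xi(H_2,H_3).
\end{equation}
The corresponding residuals are
\[
R_j=H_j-\kappa_j\quad(j\le3),\qquad R_4=R_2^2-O-\kappa_4,\qquad
R_5=R_2R_3-\kappa_5 .
\]
Our estimating functions are, for $\ell\in\D$ and $0\le j\le5$,
\begin{equation}\label{G}
G_n^j(\ell)=\sum_{k=1}^n\psi_{j,k}(\ell),\qquad
\psi_{j,k}(\ell)=\int_{\R^2}\check\ell(\xi)\,R_{j,k}(\xi)\,
\frac{e^{i\xi\cdot V_k}}{\varphi(\xi)}\,d\xi .
\end{equation}

\begin{proposition}\label{mart}
The functions $1/\varphi$ and $\kappa_j$ are tame on $\R^2$. The variable
$\psi_{j,k}(\ell)$ is real, square integrable and $\F_{k+2}$-measurable, and
\begin{equation}\label{md}
E[\psi_{j,k}(\ell)\mid\G_k]=0 .
\end{equation}
In particular, summing over any residue class of $k$ modulo $3$ gives a
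martingale. Furthermore
\begin{equation}\label{Lambda}
\Lambda_j(\ell):=\int_{\R^2}\check\ell\,\kappa_j\,d\xi=\av{\ell h_j}.
\end{equation}
\end{proposition}

\begin{proof}
Split $(V,H_0,\dots,H_3,O)$ into three independent summands: the contribution
of $N_k$, that of the errors, and the rest. We mark the rest by $\circ$. It is
$\G_k$-measurable, it contains all of $O$, and $V_1^\circ\le0$.

A shot with $s\le k-1$ contributes to $V$ a vector of norm at most
$2xe^{-\lambda(k-1-s)}$. A shot with $k-1<s\le k+1$ contributes at most $2x$,
and later shots contribute nothing. By \eqref{Qcond}, the $b$th power of the
norm is integrable against $ds\,dQ$. Also $|e^z-1|\le2|z|^b$ for $\Re z\le0$.
By the exponential formula, $\varphi^\circ(\xi)=Ee^{i\xi\cdot V^\circ}$
therefore has modulus at least $\exp(-C|\xi|^b)$ on all of $\mathbb H$. The
same bound holds on $\R^2$ for the contribution of $N_k$. Together with
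Assumption~\ref{A} this shows that $1/\varphi$ and the $\kappa_j$ are tame.

Square integrability of $\psi_{j,k}(\ell)$ now follows from \eqref{decay} and
the fourth moments. It is real by the symmetry $\xi\mapsto-\xi$, and it
involves only returns up to day $k+2$ and volumes up to day $k+1$.

Tilted means and covariances add over independent summands. For $N_k$ they are
found by differentiating
$\av{\exp(i\xi\cdot v+i\sum_{j\le3}\omega_jh_j)-1}$ at $\omega=0$. Thus
\[
\kappa_j=\av{h_je^{i\xi\cdot v}}+\kappa_j^\eta+\kappa_j^\circ .
\]
The errors contribute $(\eta_k-\eta_{k-1},\eta_k-\eta_{k+1})$ to $V$. So
$\kappa_0^\eta$ is a tame function of $\xi_1+\xi_2$ plus a tame function of
$\xi_1$, and $\kappa_j^\eta=0$ for $j\ge1$. Since
$|e^{i\xi\cdot V^\circ}|\le1$ on $\mathbb H$, each $\kappa_j^\circ$ satisfies
(a) of Lemma~\ref{test}. That lemma and Fourier inversion give
\eqref{Lambda}.

Finally we integrate out $N_k$ and the errors. In $R_4$ and $R_5$ the cross
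terms have tilted mean zero, and we obtain, for every $j$,
\[
E[R_je^{i\xi\cdot V}\mid\G_k]/\varphi(\xi)
=R_j^\circ(\xi)\,e^{i\xi\cdot V^\circ}/\varphi^\circ(\xi).
\]
Here $R_j^\circ$ is the residual formed from $H^\circ$, $O$ and
$\kappa^\circ$. For each outcome the right side satisfies (a) of
Lemma~\ref{test}. This proves \eqref{md}.
\end{proof}

We regard the functions $\kappa_j$ in \eqref{G} as unknowns. Let
$\kappa_{j,n}(\xi)$ be given by \eqref{kappa} with $E_\xi[F]$ replaced by
\[
\sum_{k=1}^nF_ke^{i\xi\cdot V_k}\Big/\sum_{k=1}^ne^{i\xi\cdot V_k}.
\]
Wherever the denominator is nonzero, this is the unique choice that makes all
six sums $\sum_kR_{j,k}(\xi)e^{i\xi\cdot V_k}$ vanish. So it solves the
estimating equations frequency by frequency, whatever $\ell$ and $\varphi$
are. Let $T_n=\log n\,(\log\log n)^3$, and let $C_n$ be the event that the
denominator has no zero with $|\xi|\le T_n$. On $C_n$ define
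\begin{equation}\label{Lambdan}
\Lambda_{j,n}(\ell)=\int_{|\xi|\le T_n}\check\ell(\xi)\,\kappa_{j,n}(\xi)\,d\xi .
\end{equation}
All estimators are set to zero where they are undefined. The next lemma
extracts the parameters.

\begin{lemma}\label{ident}
Let $\chi\in\D$ and $\ell=\mathsf B\chi$. Then
\begin{equation}\label{I}
\begin{aligned}
I_1&:=\av{\ell}=\Lambda_0\Big(\frac{\ell}{u}\Big),&
I_\sigma&:=\av{\ell\sigma^2}=\Lambda_4\Big(\frac{\ell}{\epsilon u}\Big)
-\Lambda_5\Big(\frac{\ell}{\gamma\epsilon u}\Big),\\
I_\beta&:=\av{\ell\beta}=\Lambda_2\Big(\frac{\ell}{\epsilon u}\Big),\qquad&
I_\rho&:=\av{\ell\rho}=\Lambda_1\Big(\frac{\mathsf A\chi}{u}\Big)
-\Lambda_2\Big(\frac{\ell-\mathsf A\chi}{(1-\gamma)u}\Big).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
All arguments lie in $\D$. By \eqref{ys}, the averages of $h_1,h_2,h_4,h_5$
over the marks are
\[
\beta(x-u)/\lambda+\rho x,\qquad \beta\epsilon u,\qquad
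\sigma^2\epsilon u+\beta^2\epsilon^2u^2,\qquad \beta^2\gamma\epsilon^2u^2 .
\]
With \eqref{Lambda} this gives $I_1$, $I_\beta$ and $I_\sigma$. Since
$x/u=e^{\lambda t}$ and $\mathsf{AB}=\mathsf{BA}$,
\[
\int_0^1\frac xu\,\mathsf A\chi(\lambda,u)\,dt=\mathsf{BA}\chi(\lambda,x)
=\int_0^1\ell(\lambda,u)\,dt .
\]
Hence $\Lambda_1(\mathsf A\chi/u)=\av{\ell\rho}
+\av{\beta(\ell-\mathsf A\chi)/\lambda}$, and the last term is the one
subtracted in \eqref{I}.
\end{proof}

Call $\chi$ \emph{admissible} if $\chi\ge0$ and $I_1>0$. Then
\[
\theta(\chi)=(I_\beta,I_\sigma,I_\rho)^\top/I_1
\]
is a weighted average of $(\beta,\sigma^2,\rho)^\top$ over the rates in the
support of $\chi$. For constant loadings it equals
$(\beta,\sigma^2,\rho)^\top$.

Let $I_n(\chi)=(I_{1,n},I_{\beta,n},I_{\sigma,n},I_{\rho,n})^\top$ be given by
the right sides of \eqref{I}, with $\Lambda_{j,n}$ in place of $\Lambda_j$.
Our estimator is
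\begin{equation}\label{estimator}
\hat\theta_n(\chi)=(\beta_n,\sigma_n^2,\rho_n)^\top
=\frac{(I_{\beta,n},I_{\sigma,n},I_{\rho,n})^\top}{I_{1,n}},\qquad
\mu_n=\frac1n\sum_{k=1}^n(X_k-\beta_n\tau_k).
\end{equation}

\subsection{Consistency and asymptotic normality}

The $\kappa_{j,n}$ are rational functions of the vector
\[
\Phi_n(\xi)=\frac1n\sum_{k=1}^n\Xi_ke^{i\xi\cdot V_k},\qquad
\Xi=(1,H_0,H_1,H_2,H_3,H_2^2-O,H_2H_3)^\top .
\]
Let $\Phi=E\Phi_n$. The entries of $\Xi$ were chosen so that their conditional
means do not involve the level of volume. This removes the long memory.

\begin{lemma}\label{var}
We have $E|\Phi_n(\xi)-\Phi(\xi)|^2\le C(1+|\xi|^2)/n$, and
\begin{equation}\label{unif}
\sup_{|\xi|\le n^{1/21}}|\Phi_n(\xi)-\Phi(\xi)|=O_P(n^{-1/5}).
\end{equation}
Both bounds are uniform over models in which the integral in \eqref{Qcond},
the loadings and $E\eta_0^4$ are bounded.
\end{lemma}

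\begin{proof}
Given the unmarked measure $N$, summands more than four days apart are
independent. So the expected conditional variance of $n\Phi_n(\xi)$ is at most
$9nE|\Xi|^2$.

It remains to bound the variance of the conditional mean. Let $m_k$ and
$s_k^2$ be the mean and variance of $X_k$ given $N$, and let $\bar V_k$ be
$V_k$ without the errors. Collect in a vector $J_k$ the variables
\[
\bar V_k,\quad m_k-m_{k-1},\quad m_{k+1}-m_{k-1},\quad m_{k+2}-m_{k-2},\quad
m_{k-1}-m_{k-2},\quad s_{k+1}^2-s_{k-2}^2 .
\]
The variables $H_2$ and $H_3$ are conditionally independent, and
\[
E[H_2^2-O\mid N]=(m_{k+1}-m_{k-1})^2-(m_{k-1}-m_{k-2})^2+s_{k+1}^2-s_{k-2}^2 .
\]
Therefore $E[\Xi_ke^{i\xi\cdot V_k}\mid N]=P(J_k)e^{i\xi\cdot\bar V_k}$, where
$P$ is a polynomial of degree two whose coefficients are bounded in $\xi$.

Let $j_k$ be the contribution of one shot to $J_k$. The contributions of a
shot to $\tau(k)$ and to $Y_k$ are unimodal in $k$ and bounded by $x$. Hence,
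\emph{for every} $\lambda$,
\[
\sum_k|j_k|\le Cx,\qquad\text{and so}\qquad\int_\R|j_k|\,ds\le Cx .
\]
In particular $E|J_k|^4\le C$. Adding the shot to $N$ changes
$P(J_k)e^{i\xi\cdot\bar V_k}$ by at most $C(1+|\xi|)|j_k|(1+x+|J_k|^2)$.

The Poincar\'e inequality \cite[Theorem~18.7]{LP} bounds the variance of a
square integrable function of $N$ by the integral, against the intensity, of
the mean squared change caused by one added point. With Minkowski's inequality
it gives the bound
\[
C(1+|\xi|)^2\int\!\!\int(1+x)^2\Big(\sum_{k=1}^n|j_k|\Big)^2ds\,dQ
\le Cn(1+|\xi|)^2\int x^2(1+x)^2dQ .
\]
This proves the first claim.

For \eqref{unif} take an $n^{-1/5}$-net of the disc of radius $T=n^{1/21}$,
with at most $CT^2n^{2/5}$ points. By Chebyshev's inequality, the deviation
exceeds $n^{-1/5}$ somewhere on the net with probability at most
$CT^4n^{-1/5}\to0$. The Lipschitz constant of $\Phi_n$ is at most
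$n^{-1}\sum|\Xi_k||V_k|$, which has bounded expectation, and $\Phi$ is
Lipschitz as well.
\end{proof}

We can now prove the main result. By a \emph{vector of functionals} $\Lambda$
we mean finitely many linear combinations of the $\Lambda_j(\ell)$. We write
$\Lambda_n$ and $\psi_k$ for the same combinations of the
$\Lambda_{j,n}(\ell)$ and the $\psi_{j,k}(\ell)$.

\begin{theorem}\label{main}
Under Assumption~\ref{A} we have $P(C_n)\to1$, and the following hold.

(i) For every vector of functionals,
\[
\sqrt n\,(\Lambda_n-\Lambda)\stackrel{d}{\longrightarrow}N(0,\Upsilon),\qquad
\Upsilon=\sum_{i=-2}^2E[\psi_0\psi_i^\top].
\]
The matrix $\Upsilon$ is estimated consistently by its sample version, with
empirical $\kappa_j$ and $\varphi$ and with the integral in \eqref{G}
restricted to $|\xi|\le T_n$.

(ii) If $\chi_1,\dots,\chi_q$ are admissible and supported on disjoint ranges
of $\lambda$, then the matrix $\Upsilon$ of $(I_n(\chi_1),\dots,I_n(\chi_q))$
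is positive definite. In particular, for admissible $\chi$,
\[
\sqrt n\,\big(\hat\theta_n(\chi)-\theta(\chi)\big)
\stackrel{d}{\longrightarrow}N(0,\Pi\Upsilon\Pi^\top),\qquad
\Pi=I_1^{-1}\big(-\theta(\chi),\ \mathrm{Id}_3\big),
\]
and the limit is nondegenerate.

(iii) If the loadings are constant and $\chi$ is admissible, then
\[
\sqrt n\,(\mu_n-\mu,\ \beta_n-\beta,\ \sigma_n^2-\sigma^2,\ \rho_n-\rho)
\]
converges in law to a centred normal vector.
\end{theorem}

\begin{proof}
(i) Since $T_n^b=o(\log n)$, a tame function is at most $n^{o(1)}$ on the disc
$|\xi|\le T_n$. By \eqref{unif}, with probability tending to one,
$|\Phi_n-\Phi|\le|\varphi|/2$ on this disc. This event is contained in $C_n$.

On it we expand the rational function $\kappa_{j,n}$ of $\Phi_n$ around
$\Phi$. Its denominator is a power of the first coordinate, so its second
derivatives on the segment are at most $n^{o(1)}$. Computing the first
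derivative gives
\[
\kappa_{j,n}(\xi)-\kappa_j(\xi)=\frac1n\sum_{k=1}^nR_{j,k}(\xi)
\frac{e^{i\xi\cdot V_k}}{\varphi(\xi)}
+O\big(n^{o(1)}|\Phi_n(\xi)-\Phi(\xi)|^2\big).
\]
We integrate against $\check\ell$ over the disc, and bound the remainder by
the first claim of Lemma~\ref{var}. As $T_n/\log^2T_n\sim\log n\,\log\log n$,
\eqref{decay} shows that the integral of $|\check\ell|$ times a tame function
over $|\xi|>T_n$ is $o(1/n)$. Hence
\begin{equation}\label{lin}
\Lambda_n-\Lambda=\frac1n\sum_{k=1}^n\psi_k+O_P(n^{-3/4}).
\end{equation}

Let $\mathsf P_k=E[\,\cdot\mid\F_k]-E[\,\cdot\mid\F_{k-1}]$. By
Proposition~\ref{mart},
$\psi_k=(\mathsf P_k+\mathsf P_{k+1}+\mathsf P_{k+2})\psi_k$. So
$\sum_{k=1}^n\psi_k$ differs by a term bounded in $L^2$ from the sum of the
martingale differences
\[
d_k=\mathsf P_k(\psi_k+\psi_{k-1}+\psi_{k-2}).
\]
These are stationary, ergodic and square integrable, and therefore satisfy the
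central limit theorem \cite{Bi}. The limiting covariance is $\Upsilon$,
because $E[\psi_0\psi_i^\top]=0$ for $|i|\ge3$.

By \eqref{unif} and the tail bound above, the empirical version of $\psi_k$
differs from $\psi_k$ by at most $o_P(1)(1+\sum_jH_{j,k}^2+O_k)$, uniformly in
$k$. The ergodic theorem then gives consistency of the estimator of
$\Upsilon$.

(ii) Consider a nontrivial linear combination of the $4q$ coordinates. It has
the form $\sum_j\Lambda_j(\ell_j)$. Put
\[
f=\sum_j\ell_jh_j,\qquad S_k=\sum_{N_k}f-\av f .
\]
The $S_k$ are iid with finite variance $\av{f^2}$. Adding a given marked shot
to $N_k$ changes $E[R_je^{i\xi\cdot V}]/\varphi(\xi)$ from $0$ to
$h_je^{i\xi\cdot v}$. So it changes $E\psi_k$ from $0$ to $f$, and the Mecke
formula \cite[Theorem~4.1]{LP} gives $E[\psi_kS_k]=\av{f^2}$. For $i\ne k$ we
have $E[\psi_kS_i]=0$ by \eqref{md}. The Cauchy-Schwarz inequality yields
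\[
\Var\sum_{k=1}^n\psi_k\ge n\av{f^2}.
\]

Suppose that $\av{f^2}=0$. On the range of rates belonging to $\chi_i$, regard
$f$ as a polynomial in the marks. The functions $\mathsf A\chi_i$ and
$\mathsf B\chi_i$ are positive on the same set, which has positive measure. By
\eqref{I}, only $I_\rho$ produces the monomial $w_k$, and only $I_\sigma$
produces $w_{k+1}^2$. So both have coefficient zero in the combination. The
monomials $w_{k+1}$ and $1$ then show the same for $I_\beta$ and $I_1$. This
is a contradiction, so $\Upsilon$ is positive definite. The statement on
$\hat\theta_n$ follows from the delta method.

(iii) We have
\[
\mu_n-\mu=\frac1n\sum_{k=1}^n\big[(X_k-\mu-\beta Y_k)+\beta(Y_k-\tau(k))
-\beta\eta_k\big]-(\beta_n-\beta)\,\frac1n\sum_{k=1}^n\tau_k ,
\]
and the last average converges by the ergodic theorem. Both
$X_k-\mu-\beta Y_k$ and $\eta_{k-1}$ are $(\F_k)$-martingale differences. The
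function $a(\lambda)=1/\lambda-\gamma/(1-\gamma)$ is bounded, and
$(1-\gamma)a=\epsilon-\gamma$. Comparing the contributions of each shot, we
find
\[
Y_k-\tau(k)=\tau^a(k-1)-\tau^a(k)+\sum_{N_k}(y_k-u+au).
\]
The first two terms telescope. The last sum is square integrable,
$\F_k$-measurable and independent of $\F_{k-1}$, and it is centred by
stationarity. With \eqref{lin}, the whole vector in (iii) is therefore a
normalized sum of stationary, ergodic, square integrable martingale
differences, up to $o_P(1)$.
\end{proof}

\begin{remark}
No prior knowledge is needed to find an admissible $\chi$. Take nonnegative
$\chi^{(1)},\chi^{(2)},\ldots\in\D$ whose positivity sets cover $\mathcal C$,
and use the first one with $I_{1,n}>n^{-1/4}$. By (i), this is the first
admissible one with probability tending to one.
\end{remark}

\begin{remark}
Let $\chi_1$ select slow rates and $\chi_2$ fast rates, both admissible. By
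(i) and (ii), the Wald statistic for
$\sigma_n^2(\chi_1)-\sigma_n^2(\chi_2)$ is asymptotically chi-squared with one
degree of freedom if the variance is a constant multiple of volume. It
diverges if the two weighted averages of $\sigma^2(\lambda)$ differ. The basic
hypothesis of \cite{HP} can thus be tested without specifying $Q$.
\end{remark}

\section{The limits of estimation}\label{limits}

In this section there are no measurement errors.

\subsection{Estimation by moments}

The estimators in \cite{HP,STW,CS} use a fixed finite set of sample moments.
The next result shows that no continuous function of such a set is consistent
for $\beta$ or $\sigma^2$ when $Q$ is unknown.

\begin{proposition}\label{nomom}
Let the loadings be constant, with $\beta\ne0$ and $\rho=0$. Let $Q$ have a
density on a compact rectangle in $(0,\infty)^2$ that is bounded away from
zero. For every $L$ and every $c$ close enough to $1$ there are $Q'$ and
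$\mu'$ such that the models $(Q,\mu,\beta,\sigma^2)$ and
$(Q',\mu',c\beta,c\sigma^2)$ give $(X_k,\tau_k)_{1\le k\le L}$ the same joint
moments up to order $L$.
\end{proposition}

\begin{proof}
We match cumulants. Apart from the term $\mu$ in $EX_k$, a joint cumulant is
the integral over all shots of the product of their contributions, averaged
over the marks. It is thus a linear combination of terms
$\beta^a\sigma^{2a'}\int\!\int p\,ds\,dQ$. Here $p$ is a product of $r\le L$
factors, of which $i=a+a'$ are of the form $y_k$ and the others of the form
$xe^{-\lambda(k-s)}1_{\{s\le k\}}$.

Consider the intervals $(-\infty,0]$ and $(j-1,j]$, $1\le j\le L$, and let $t$
be the distance from $s$ to the right endpoint. On each interval $p$ is
$x^r\lambda^{-i}$ times a polynomial in $\gamma$ and $e^{-\lambda t}$. This
polynomial is divisible by $e^{-\lambda t}$ unless $p=y_j^r$. Hence
\[
\int p\,ds=x^r\lambda^{-1-i}P(\gamma)
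\]
for a polynomial $P$, except that an extra term $x^r\lambda^{-r}$ appears when
$p=y_j^r$. If $1\le i<r$, then $P(1)=0$, because $\int p\,ds=O(1/\lambda)$ as
$\lambda\to0$.

So the cumulants depend on $Q$ through finitely many numbers
$m_{r,i,j}=\int x^r\lambda^{-1-i}\gamma^jdQ$. The integrands are linearly
independent on the rectangle. Every small change of these numbers can therefore
be realized by a small change of the density. Choose $Q'$ with
\[
m'_{r,i,j}=c^{-i}m_{r,i,j}+t_r1_{\{i=r-1\}},\qquad t_1=0 .
\]
With the loadings $(c\beta,c\sigma^2)$ all terms other than the extra ones are
unchanged: the powers of $c$ cancel, and $t_r$ is multiplied by $P(1)=0$.

The extra terms occur only in cumulants of a single return. In the $q$th such
cumulant they are multiples of $m'_{r,r-1,0}$ with $r\le q$, and the
coefficient for $r=q$ is $(c\beta)^q\ne0$. We can thus match these cumulants
by choosing $\mu',t_2,\dots,t_L$ in turn. The $t_r$ tend to zero as $c\to1$.
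\end{proof}

\subsection{Estimation of the superposition}

Fix a compact rectangle in $(0,\infty)^2$ that contains
$[1,2]\times[1/10,2]$. Let $d(M,M')$ be the supremum of
$|\int\ell\,d(M-M')|$ over the $1$-Lipschitz functions $\ell(\lambda,u)$ that
vanish outside it. For $R\ge1$ and $0\le b<1$, let $\mathcal Q(b,R)$ be the
class of models whose loadings and integral \eqref{Qcond} are bounded by $R$.
Every $\Gamma$ superposition lies in some $\mathcal Q(0,R)$.

\begin{theorem}\label{minimax}
For $0<b<1$ there are estimators $M_n$ and constants $c,C$ such that
\begin{align*}
\sup_{\mathcal Q(b,R)}P\big[d(M_n,M)>C(\log n)^{-1/b}\big]&\to0,\\
\liminf_{n\to\infty}\ \inf_{\tilde M_n}\sup_{\mathcal Q(b,R)}
P\big[d(\tilde M_n,M)>c(\log n)^{-1/b}\big]&\ge1/2,
\end{align*}
where the infimum is over all estimators. On $\mathcal Q(0,R)$ the first
statement holds with a rate $n^{-c}$.
\end{theorem}

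\begin{proof}
\emph{Upper bound.} Let $\varpi$ be smooth, even and supported in the unit
disc, with $\varpi(0)=1$. Define $M_n$ by
\[
\int\ell\,dM_n=\int(\ell/u)^\vee(\xi)\,\varpi(\xi/T)\,\kappa_{0,n}(\xi)\,d\xi .
\]
We have $\kappa_0(\xi)=\int v_1e^{i\xi\cdot v}\nu(dv)$, where $\nu$ is the
L\'evy measure of $V_k$. It equals $M$ on $\mathcal C$, and
$\int|v_1|\,d\nu\le C$. With $\kappa_0$ in place of $\kappa_{0,n}$, the right
side is the integral against $v_1\nu(dv)$ of $\ell/u$ mollified at scale
$1/T$. This differs from $\int\ell\,dM$ by at most $C/T$.

If $T\le n^{1/21}$ and $|\varphi|\ge n^{-1/20}$ on the disc of radius $T$,
then by \eqref{unif} the remaining error is $O_P(T^2n^{-1/10})$, uniformly.
For $b>0$ we have $-\log|\varphi|\le C|\xi|^b$, and we take
$T=(c\log n)^{1/b}$. For $b=0$ the bounds on the contributions to $V_k$ give
\[
-\log|\varphi(\xi)|\le\int\min(2,|\xi||v|)\,\nu(dv)\le C\log(2+|\xi|),
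\]
and we take $T=n^c$ with $c$ small.

\emph{Lower bound.} Take $\mu=\beta=\rho=0$ and $\sigma=1$, and relabel the
observed days as $1,\dots,n$. Let $m=\lceil2\log n\rceil$ and $c_0=R/12$, and
define $\delta$ by $c_0\delta^{-b}=4m$. Then $\delta\asymp(\log n)^{-1/b}$ and
$\delta m\to0$. We compare two models, each with two kinds of shots:
\begin{itemize}
\item small shots arrive with intensity $4m$, have $\lambda=1$, and have $x$
uniform on $[\delta,2\delta]$;
\item unit shots arrive with intensity $c_0$, have $x=1$, and have $\lambda$
drawn from a law $\pi_+$ or $\pi_-$ on $[1,2]$.
\end{itemize}
Both models lie in $\mathcal Q(b,R)$ for large $n$. Given $(\tau_k,Y_k)_k$,
the returns have the same law in both. So it suffices to compare the laws of
\[
\Gamma=\big(\tau_k-e^{-1}\tau_{k-1},\ Y_k-(1-e^{-1})\tau_{k-1}\big)_{1\le k\le n}
\in\R^{2n},
\]
where $\tau_0$ is replaced by $0$. This is a bijective transform of
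$(\tau_k,Y_k)_{1\le k\le n}$.

A small shot of day $k\in\{1,\dots,n\}$ contributes $(u,x-u)$ to the $k$th
pair and nothing to the others. This vector has density $1/(\delta u)$ on a
quadrilateral. By scaling, the partial derivatives of this density are
measures of total variation at most $C/\delta$.

By the Chernoff bound, with probability at least $1-ne^{-m}$ every day has at
least $m$ small shots. Condition on the daily counts in that event, and let
$\Gamma_*$ be the total contribution of these shots. For a smooth function $F$
with $|F|\le1$ and bounded derivatives put $\Psi(a)=EF(\Gamma_*+a)$. Placing
each derivative on the density of a different shot gives
\[
|\partial^\alpha\Psi|\le(C/\delta)^{|\alpha|},\qquad|\alpha|\le m .
\]

Let $a_s(\lambda)$ be the contribution to $\Gamma$ of a unit shot at time $s$.
It is analytic in $\lambda$, with $\|a_s(\lambda)\|_1\le C\min(1,e^{s/2})$ for
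$\Re\lambda\ge1/2$. So its $j$th Taylor coefficient at any point of $[1,2]$
has norm at most $C2^j$. By the chain rule, the $m$th Taylor coefficient of
$\Psi(a_s(\lambda))$ is bounded by the coefficient of $z^m$ in
\[
\exp\{C\delta^{-1}z/(1-2z)\}.
\]
Evaluating this series at $z=\delta m\le1/4$ bounds that coefficient by
$(\delta m)^{-m}e^{C_1m}$. On every interval of length at most
$\delta me^{-C_1-1}$, the function $\Psi(a_s(\lambda))$ is thus within
$e^{-m}$ of a polynomial of degree less than $m$.

Divide $[1,2]$ into at most $C/(\delta m)$ such intervals. Let $\pi_+$ be
Lebesgue measure on $[1,2]$, and let $\pi_-$ be the $m$-point Gauss rule on
each interval. Then $\pi_-$ is a probability measure with at most $C/\delta$
atoms, and, uniformly in $F$ and $s$,
\[
\Big|\int\Psi(a_s(\lambda))\,(\pi_+-\pi_-)(d\lambda)\Big|\le2e^{-m}.
\]

The unit shots with $s\le-n$ change $EF(\Gamma)$ by at most
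$Ce^{-n/2}/\delta$. Condition on the times of the others, whose expected
number is $2c_0n$, and change the laws of their rates from $\pi_+$ to $\pi_-$
one at a time. The remaining independent summands can be absorbed into $F$, so
each step costs at most $2e^{-m}$. The total variation distance between the
two models is therefore at most $C(ne^{-m}+e^{-n/2}/\delta)$, which tends to
zero.

Finally let $S$ consist of the atoms of $\pi_-$ and the complement of $(1,2)$.
Take for $\ell$ a fixed multiple of $\operatorname{dist}(\lambda,S)$, times a
Lipschitz function of $u$ that equals one on $[e^{-2},1]$ and vanishes outside
$[1/10,2]$. This gives
\[
d(M_+,M_-)\ge c\int_1^2\operatorname{dist}(\lambda,S)\,d\lambda\ge c\delta .
\]
Le Cam's two-point argument completes the proof.
\end{proof}

\section{Conclusion and further developments}

Positivity of the components is enough to produce exact martingale estimating
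functions for superpositions. They give an explicit, $\sqrt n$-consistent and
asymptotically normal estimator of the price parameters, with no need to
choose the number of components, their rates or their jump laws. For $\beta$
and $\sigma^2$ this rate cannot be improved, since the Fisher information per
day is finite even when all shots are observed.

We do not claim that the asymptotic variance is the smallest possible. The
optimal choice of $\chi$ and the semiparametric efficiency bound remain open.
The cutoff $T_n$ was chosen to work for all $b<1$ at once, and its calibration
in finite samples needs a numerical study. As in \cite{HP}, the recorded
volume is treated as a sample of the instantaneous process. Volume integrated
over the day would require a different cone and window.

\appendix
\section{Some analytical aspects of the test functions}

\begin{proof}[Proof of Lemma~\ref{test}]
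We use two standard facts about the Denjoy-Carleman class $C^L$, which
consists of the functions satisfying the derivative bounds of $\D$ on compact
sets. The sequence $L_m$ is increasing, with $L_0=1$, $L_m\ge m$ and
$L_{m+1}\le CL_m$. Hence $C^L$ is a ring that contains the real analytic
functions and is stable under composition with analytic maps
\cite[Proposition~8.4.1]{Ho}. Since $\sum1/L_m<\infty$, it contains a
compactly supported probability density on $\R$ \cite[Theorem~1.3.5]{Ho}.

Products and rescalings of this density give the bump functions. The function
$(t,\lambda,u)\mapsto\ell(\lambda,ue^{-\lambda t})$ is in $C^L$, and
integration over $t\in[0,1]$ preserves the derivative bounds and the compact
support. This gives stability under $\mathsf A$ and $\mathsf B$.

For $\xi\in\mathbb H$ and $v\in\mathcal C$ we have $|e^{-i\xi\cdot v}|\le1$.
Integration by parts gives
\[
|\xi_j|^m|\check\ell(\xi)|\le C(CL_m)^m,\qquad j=1,2 .
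\]
For large $|\xi|$ take $m=\lfloor c|\xi|/\log^2(e+|\xi|)\rfloor$, with $c$ so
small that $CL_m\le e^{-1}\max_j|\xi_j|$. This proves \eqref{decay}.

In case (a), fix $\xi_2$ and close the $\xi_1$-contour in the lower
half-plane. By \eqref{decay} and $b<1$, the contribution of the semicircle
tends to zero, so the integral vanishes.

In case (b), $F$ is a function of $a\cdot\xi$ with $a=(1,0)$ or $a=(1,1)$. The
image of the measure $\check\ell(\xi)d\xi$ under $\xi\mapsto a\cdot\xi$ has
Fourier transform $t\mapsto\ell(ta)$. This vanishes identically, because the
line $\R a$ does not meet $\mathcal C$. So the image measure is zero.
\end{proof}

\end{document}
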